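\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts,geometry}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Efficient Cartels under Quality Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper describes the Pareto-efficient pure-strategy equilibria of a repeated price game among $n$ firms that differ in quality and cost. Products are substitutes, demand is linear at all prices, all firms are active under competition and there are no side payments. The common discount factor is arbitrary. Along an efficient equilibrium path, no price ever falls. If full collusion cannot be sustained, then all efficient equilibria reach the same price vector in finitely many periods, and at this vector the incentive constraint of every firm binds. Otherwise, they converge to fully collusive prices. The same is true of agreements enforced by grim-trigger strategies. In a covered Mussa--Rosen market with linear demand and grim-trigger strategies, freezing market shares is therefore inefficient whenever competitive margins differ. An efficient cartel ends up with higher prices and shifts sales to the firm with the lowest margin.\medskip

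\noindent\textbf{Keywords:} \textit{Cartel Stability, Optimal Collusion, Repeated Games, Vertical Differentiation}.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask what a cartel should agree on when its members sell products of different quality at different costs. Such firms have no obvious common price to aim for. They disagree about how to divide the market, and any given agreement tempts some of them more than others. One would like to know which member limits what the cartel can achieve, and what prices and market shares result.

The literature has approached these questions by first selecting a contract and then comparing incentive constraints. In duopoly models, the tightest constraint belongs to the high-quality firm in H\"{a}ckner (1994) and to the low-quality firm in Symeonidis (1999). Bos and Marini (2019) consider $n$ firms in the setting of Mussa and Rosen (1978). They show that if pre-collusive market shares are maintained, then all prices rise by the same amount and the critical firm is the one with the lowest competitive margin.\footnote{Bos, Marini and Saulle (2020) study cartel formation under quality differentiation. A common increase over Nash prices is also the basis of the empirical model of price leadership in Miller, Sheu and Weinberg (2021).} They point out that many other contracts are sustainable and that the sharing rule is an important driver of their result. This leaves open what happens when the cartel is free to choose its contract.

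Optimal contracts are understood mainly when firms are treated symmetrically (Abreu, 1986; H\"{a}ckner, 1996), when the product is homogeneous (Mikl\'{o}s-Thal, 2011) or when side payments are available (Goldl\"{u}cke and Kranz, 2012). The closest recent work is Ortner (2026). He applies Lagrangian methods at fixed discount factors to a cartel with a leader, and finds that prices may rise gradually before settling at the monopoly level. To our knowledge, the efficient equilibria of an asymmetric differentiated-product oligopoly without side payments have not been described.

In the following, we describe them for the linear demand system of Bos and Marini (2019), for its uncovered counterpart, and for any other connected linear system of substitutes in which own-price effects dominate. We assume positive competitive margins and pure strategies. The number of firms and the common discount factor are arbitrary, contracts may be nonstationary and publicly randomized, and punishments may be grim-trigger or optimal. We find that an efficient cartel never randomizes and never lowers a price. If full collusion is out of reach, then every efficient cartel arrives in finite time at \textit{one and the same} price vector, at which \textit{all} incentive constraints bind. Bargaining power then affects only the transition, and in the long run no member is more eager to leave than any other. In the covered market with grim-trigger strategies and unequal margins, each long-run price exceeds what a fixed-share cartel can sustain, and the lowest-margin firm gains market share.

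Several ingredients come from elsewhere. That self-enforcing agreements postpone rewards is known from the two-party models of Thomas and Worrall (1994, 2018) and Ray (2002). Welfare weights that accumulate past multipliers are as in Marcet and Marimon (2019). In public-good settings, Wolitzky (2013) describes maximal cooperation as a fixed point at which all constraints bind, and Elliott and Golub (2019) characterize static efficiency by a spectral radius. Our result rests on two further observations. The cartel's problem, which is not convex in prices, is convex in \textit{squared overcharges}. Moreover, a price cut on an efficient path would have to be followed by ever deeper proportional cuts, at an impossible rate.

Section 2 sets out the model, Section 3 derives the main result and Section 4 concludes. Three appendices deal with optimal punishments, with nonlinear demand, and with the limits of the linear specification.

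\section{Model}

Firms $i\in N=\{1,\ldots,n\}$, $n\geq 2$, simultaneously set prices in periods $t=0,1,\ldots$. They observe all past prices and share a discount factor $\delta\in(0,1)$. Firm $i$ has unit cost $c_i\geq 0$ and quality $v_i$, where $0<v_1<\cdots<v_n$. A consumer of type $\theta$ obtains $\theta v_i-p_i$ from product $i$ and zero from not buying. Types have density one on $[\underline{\theta},\overline{\theta}]$. The demand of firm $i$ is $q_i=\theta_i-\theta_{i-1}$, where
\begin{equation*}
\theta_i=\frac{p_{i+1}-p_i}{v_{i+1}-v_i}\quad (1\leq i<n),\qquad \theta_n=\overline{\theta}.
\end{equation*}
In the \textit{covered market} $\theta_0=\underline{\theta}$, and in the \textit{uncovered market} $\theta_0=p_1/v_1$.

Both markets are instances of the linear system
\begin{equation}\label{demand}
q_i=A_i-k_ip_i+\sum_{j\neq i}w_{ij}p_j,\qquad \pi_i=(p_i-c_i)q_i,
\end{equation}
and we conduct the analysis at this level of generality. Setting $w_{ii}=0$, we assume:

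\begin{itemize}
\item[(A1)] The matrix $(w_{ij})$ is nonnegative and irreducible, and $\sum_j w_{ij}\leq k_i$ for all $i$.
\item[(A2)] At the solution $p^{\ast}$ of the one-shot first-order conditions, every margin $m_i=p_i^{\ast}-c_i$ is positive.
\end{itemize}

\noindent Both markets satisfy (A1), and in the covered market $\sum_jw_{ij}=k_i$ for all $i$. Like Bos and Marini (2019), we use the linear formula for all on-path and deviation profits, and we return to this point at the end of Section 3. Prices lie in $[0,\overline{p}]$ with $\overline{p}$ large.\footnote{It suffices that $\overline{p}\geq 2\max_ip_i^{\ast}+X$, where $X$ is the constant in Step 1 of the proof of Proposition 1.} The unique static Nash equilibrium is $p^{\ast}$, with $q_i^{\ast}=k_im_i$ and $\pi_i^{\ast}=k_im_i^2$.

It is convenient to work with overcharges $x=p-p^{\ast}$. Define
\begin{equation*}
B_{ij}=\frac{w_{ij}}{2k_i},\qquad b=Bx,\qquad z=x-b,\qquad G=\sum_{s\geq1}B^s .
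\end{equation*}
Thus $b_i$ is the overcharge that maximizes firm $i$'s current profit, and $z_i$ is the price cut it is tempted to make. The rows of $B$ sum to at most $1/2$, all entries of $G$ are strictly positive, and $b=Gz$. Firm $i$'s gain over competition is
\begin{equation}\label{u}
u_i(x)\equiv\frac{\pi_i-\pi_i^{\ast}}{k_i}=2(m_i+x_i)b_i-x_i^2=2m_ib_i+b_i^2-z_i^2 .
\end{equation}
Let $g_i(x)$ be the largest increase in $u_i$ that firm $i$ can obtain by changing its own price. Then $g_i=z_i^2$ whenever $p_i^{\ast}+b_i\geq0$, and in particular when $x\geq0$. We write $x\gg0$ if all components are positive, $r^+=\max\{r,0\}$ and $\one=(1,\ldots,1)$.

\section{Efficient Collusion}

An \textit{agreement} is a sequence $(x_t)_{t\geq0}$, where $x_t$ may depend on the public random signals observed up to period $t$. A firm that deviates receives an average continuation profit $\pi_i^p\in[0,\pi_i^{\ast}]$. We measure the severity of this punishment by
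\begin{equation*}
e_i=(\pi_i^{\ast}-\pi_i^p)/k_i\in[0,m_i^2].
\end{equation*}
An agreement is \textit{sustainable} if the incentive compatibility constraint (ICC)
\begin{equation}\label{icc}
g_i(x_t)\leq\delta\,\E_tW_{i,t+1},\qquad\text{where } W_{it}=\sum_{s\geq0}\delta^s\big(u_i(x_{t+s})+e_i\big),
\end{equation}
holds for all $i$ and $t$. It is \textit{efficient} if, in addition, no sustainable agreement Pareto dominates it in terms of the firms' expected discounted profits.

Grim-trigger strategies correspond to $e=0$. If instead $\pi_i^p$ is firm $i$'s worst equilibrium payoff, then the sustainable agreements are exactly the outcomes of pure-strategy subgame perfect equilibria with public randomization (Abreu, 1988). We treat both cases at once.

Let $F_i(r)=e_i+2m_ir+r^2$. On a deterministic path with $x_t\geq0$, we have $W_{it}=F_i(b_{it})-z_{it}^2+\delta W_{i,t+1}$. The ICC can thus be written in two ways,
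\begin{equation}\label{icc2}
z_{it}^2\leq\delta W_{i,t+1}\quad\Longleftrightarrow\quad W_{it}\geq F_i(b_{it}),
\end{equation}
with equality in one if and only if there is equality in the other. We call a vector sustainable if charging it forever is. For $x\geq0$ this means $z_i^2\leq\delta F_i(b_i)$ for all $i$.

\begin{lemma}
There is a unique vector $\hat{x}\gg0$ such that
\begin{equation}\label{xhat}
\hat{x}_i=\hat{b}_i+\sqrt{\delta\big(e_i+2m_i\hat{b}_i+\hat{b}_i^2\big)}\quad\text{for all }i\in N,\qquad \hat b=B\hat x .
\end{equation}
All ICCs bind at $\hat{x}$, and every sustainable vector $x\geq0$ satisfies $x\leq\hat{x}$.
\end{lemma}

\begin{proof}
For $x\geq0$, let $\Phi_i(x)=b_i+\sqrt{\delta F_i(b_i)}$. The map $\Phi$ is continuous and nondecreasing. Since $m\gg0$, we have $\Phi(sx)\ll s\Phi(x)$ for $s>1$ and $x\gg0$. It follows that
\begin{equation}\label{comp}
0\leq x\leq\Phi(x),\quad x'\geq\Phi(x'),\quad x'\gg0\qquad\Longrightarrow\qquad x\leq x'.
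\end{equation}
Indeed, $s=\max_ix_i/x_i'>1$ would give $x\leq\Phi(sx')\ll sx'$, contrary to the definition of $s$. Next, $\Phi(s\one)\geq s\one$ for small $s>0$, whereas $\Phi_i(s\one)\leq s/2+\sqrt{\delta}(m_i+s/2)\leq s$ for large $s$. Iterating $\Phi$ from a small $s\one$ therefore yields a positive fixed point. Uniqueness and maximality follow from (\ref{comp}).
\end{proof}

A price vector is \textit{fully collusive} if it maximizes a weighted sum of profits over $\mathbb{R}^n$ for some strictly positive weights. For $x$ with $z\gg0$, let $\rho(x)$ be the largest eigenvalue of the positive matrix
\begin{equation*}
J_{ij}(x)=\frac{(m_i+b_i)\,G_{ij}}{z_j}.
\end{equation*}
We can now state the main result, in which $\hat z=\hat x-\hat b$.

\begin{proposition}
Assume linear demand with (A1)--(A2), and fix any $\delta\in(0,1)$ and any punishments $e_i\in[0,m_i^2]$. Every sustainable agreement is weakly Pareto dominated by an efficient one. Moreover:
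\begin{itemize}
\item[(i)] Every efficient agreement is deterministic and satisfies
\begin{equation*}
0\ll x_0\leq x_1\leq\cdots\leq\hat{x},\qquad 0\ll z_0\leq z_1\leq\cdots\leq\hat{z},
\end{equation*}
where the subscripts denote periods.
\item[(ii)] If no fully collusive vector is sustainable, then there is a date $T$ such that every efficient agreement has $x_t=\hat{x}$ for all $t\geq T$.
\item[(iii)] If some fully collusive vector is sustainable, then every efficient agreement converges to such a vector.
\end{itemize}
Case (ii) applies if and only if $\rho(\hat{x})>1$.
\end{proposition}

\begin{proof}
\textit{Step 1: Reduction to a convex problem.} Call a bounded deterministic path \textit{relaxed} if $x_t\geq0$ and
\begin{equation}\label{relaxed}
(z_{it}^+)^2\leq\delta W_{i,t+1}\quad\text{for all }i,t.
\end{equation}

Relaxed paths are uniformly bounded. To see this, take a stochastic matrix $P\geq2B$, let $\nu\gg0$ be its stationary distribution, and put $\|x\|^2=\sum_i\nu_ix_i^2$. For $x\geq0$, Jensen's inequality gives $\|b\|\leq\|x\|/2$. As $x\leq b+z^+$, we get $\|z^+\|\geq\|x\|/2\geq\|b\|$, so that $\sum_i\nu_iu_i(x)\leq\|m\|\|x\|$ by (\ref{u}). With $S=\sup_t\|x_t\|$, condition (\ref{relaxed}) then yields
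\begin{equation*}
\frac{S^2}{4}\leq\frac{\delta}{1-\delta}\big(\|m\|S+\|m\|^2\big).
\end{equation*}
Hence $x_{it}\leq X$ for a constant $X$ that depends only on $B$, $m$ and $\delta$.

Now take any sustainable agreement and replace each overcharge by its root mean square, $y_{it}=(\E x_{it}^2)^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\E u_i(x_t)=2\sum_jB_{ij}\big(m_i\E x_{jt}+\E[x_{it}x_{jt}]\big)-\E x_{it}^2\leq u_i(y_t),
\end{equation}
with strict inequality for some $i$ unless $x_t=y_t$ almost surely. If $|x_i|>|b_i|$, then firm $i$ can move its overcharge toward zero by $|x_i|-|b_i|$. This reduces $|z_i|$ by the same amount and so gains at least its square. Thus $|x_i|\leq\sum_jB_{ij}|x_j|+\sqrt{g_i(x)}$ always holds, and Minkowski's inequality gives
\begin{equation}\label{mink}
y_{it}\leq(By_t)_i+\sqrt{\E g_i(x_t)}.
\end{equation}
By (\ref{icc}), (\ref{cs}) and (\ref{mink}), the path $(y_t)$ is relaxed.

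Next, take any relaxed path and replace each of its vectors $x$ by the solution of $x'=\max\{x,Bx'\}$, which exists by contraction. Then $x\leq x'\leq X\one$ and $z'\geq0$. If $x_i'=x_i$, then $z_i'\leq z_i$ and $u_i(x')\geq u_i(x)$. If $x_i'>x_i$, then $z_i'=0$ and $u_i(x')>u_i(x_i,x_{-i}')\geq u_i(x)$. The new path is therefore sustainable, and it Pareto dominates the old one unless the two coincide.

Consequently, the efficient agreements are exactly the undominated relaxed paths, and they satisfy $z_t\geq0$. The set of relaxed paths is compact in the product topology and $W_0$ is continuous on it. Maximizing $\sum_iW_{i0}$ over the relaxed paths that weakly dominate a given agreement proves the first assertion.

Finally, apply (\ref{cs}) and (\ref{mink}) to lotteries over two nonnegative vectors, with $(z_i^+)^2$ in place of $g_i$. This shows that $u_i$ is concave and $(z_i^+)^2$ is convex in the variables $Y_j=x_j^2$. In these variables, the set of relaxed paths is convex and each $W_{it}$ is concave.\smallskip

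\textit{Step 2: Multipliers.} Fix an efficient agreement. We claim that there are row vectors $0\leq\alpha_0\leq\alpha_1\leq\cdots$, with $\sum_i\alpha_{i0}=1$ and increments $\lambda_t=\alpha_{t+1}-\alpha_t$, such that for all $j$ and $t$
\begin{gather}
\alpha_{j,t+1}\leq K\delta^{-t},\qquad \lambda_{jt}\big(\delta W_{j,t+1}-z_{jt}^2\big)=0,\label{slack}\\
\alpha_{j,t+1}z_{jt}=\sum_iB_{ij}\big[\alpha_{it}(m_i+x_{it})+\lambda_{it}z_{it}\big],\label{foc}
\end{gather}
where $K$ does not depend on the agreement.

By Step 1 and a separating hyperplane, the agreement maximizes $\alpha_0\cdot W_0$ over relaxed paths for some $\alpha_0$ in the simplex. For small $\varepsilon>0$, the constant path $\varepsilon\one$ satisfies all constraints (\ref{relaxed}) with slack at least some $\eta>0$. Fix a date $H$ and consider the paths with values in $[0,X+1]^n$ that satisfy (\ref{relaxed}) for $t>H$. They form a convex set in the variables $Y$. We apply the Lagrange multiplier theorem for concave programs with finitely many constraints and a strictly feasible point (Luenberger, 1969, Section 8.3). It gives multipliers $\lambda_t\geq0$, $t\leq H$, satisfying complementary slackness, such that the agreement maximizes
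\begin{equation*}
\alpha_0\cdot W_0+\sum_{t\leq H}\delta^t\sum_i\lambda_{it}\big(\delta W_{i,t+1}-(z_{it}^+)^2\big)
\end{equation*}
on this set. Evaluating at the path $\varepsilon\one$ bounds $\eta\sum_{t\leq H}\sum_i\delta^t\lambda_{it}$ by a constant that is independent of $H$ and of the agreement. This yields (\ref{slack}) for $t\leq H$.

For $t\leq H$, the vector $x_t$ does not enter the constraints after date $H$. It therefore maximizes $\sum_i[\alpha_{it}u_i(x)-\lambda_{it}(z_i^+)^2]$ on $[0,X+1]^n$. The derivative of this function with respect to $x_j$ is twice the right side of (\ref{foc}) minus twice the left side. It vanishes if $x_{jt}>0$. If $x_{jt}=0$, then $z_{jt}=0$, so the derivative is nonnegative and must again vanish. The claim follows on letting $H\to\infty$ along a subsequence on which all multipliers converge.

The bracket in (\ref{foc}) equals $\alpha_{it}(m_i+b_{it})+\alpha_{i,t+1}z_{it}$. Solving for the left side gives
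\begin{equation}\label{solved}
\alpha_{j,t+1}z_{jt}=\sum_i\alpha_{it}(m_i+b_{it})G_{ij}\geq\sigma\equiv\min_{i,l}m_iG_{il}>0.
\end{equation}
Hence $\alpha_{t+1}\gg0$, and
\begin{equation}\label{lower}
x_{jt}\geq z_{jt}\geq\sigma\delta^t/K,\qquad \alpha_{t+1}=\alpha_tJ(x_t).
\end{equation}

\textit{Step 3: Prices never fall.} Fix $t\geq1$ and a firm $j$. The bracket in (\ref{foc}) lies between $\alpha_{it}(m_i+x_{it})$ and $\alpha_{i,t+1}(m_i+x_{it})$. Using the upper bound at date $t-1$ and the lower bound at date $t$,
\begin{equation*}
\alpha_{jt}z_{j,t-1}\leq\sum_iB_{ij}\alpha_{it}(m_i+x_{i,t-1}),\qquad
\alpha_{j,t+1}z_{jt}\geq\sum_iB_{ij}\alpha_{it}(m_i+x_{it}).
\end{equation*}
Therefore
\begin{equation}\label{caseS}
\lambda_{jt}=0\quad\Longrightarrow\quad\frac{z_{j,t-1}}{z_{jt}}\leq\max_i\frac{m_i+x_{i,t-1}}{m_i+x_{it}}.
\end{equation}
If $\lambda_{jt}>0$, then firm $j$'s ICC binds at date $t$. By (\ref{icc2}), we have $z_{j,t-1}^2\leq\delta W_{jt}=\delta F_j(b_{jt})$ and $z_{jt}^2=\delta W_{j,t+1}\geq\delta F_j(b_{j,t+1})$. Therefore
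\begin{equation}\label{caseB}
\lambda_{jt}>0\quad\Longrightarrow\quad\left(\frac{z_{j,t-1}}{z_{jt}}\right)^2\leq\frac{F_j(b_{jt})}{F_j(b_{j,t+1})}.
\end{equation}

Let $R_t=\max_ix_{i,t-1}/x_{it}$ and suppose that $R_t>1$. For a firm $j$ attaining the maximum, $x_{j,t-1}=R_tx_{jt}$ and $b_{j,t-1}\leq R_tb_{jt}$, so $z_{j,t-1}\geq R_tz_{jt}$. As margins are positive, the maximum in (\ref{caseS}) is strictly below $R_t$. Hence $\lambda_{jt}>0$, and (\ref{caseB}) gives $R_t^2\leq F_j(b_{jt})/F_j(b_{j,t+1})$. In particular, $b_{jt}>b_{j,t+1}$. There is a $\gamma\in(0,1)$ such that, for all $i$ and all $r\in(0,X]$,
\begin{equation*}
\frac{rF_i'(r)}{F_i(r)}\leq2-\frac{2m_i}{2m_i+r}\leq2\gamma.
\end{equation*}
Thus $R_t\leq(b_{jt}/b_{j,t+1})^{\gamma}\leq R_{t+1}^{\gamma}$. By induction, $\ln R_{t+s}\geq\gamma^{-s}\ln R_t$ for all $s\geq0$. But (\ref{lower}) and the upper bound $X$ imply that $\ln R_{t+s}$ grows at most linearly in $s$, a contradiction.

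It follows that $x_t$ is nondecreasing. By (\ref{caseS}) and (\ref{caseB}), so is $z_t$. The limit $x_\infty$ is a sustainable vector with $z_\infty\gg0$. By Lemma 1, $x_\infty\leq\hat{x}$, and so $z_{i\infty}^2\leq\delta F_i(b_{i\infty})\leq\hat{z}_i^2$. This proves (i).\smallskip

\textit{Step 4: The long run.} Let $a\gg0$ be the left Perron vector of $J(x_\infty)$ in the simplex, and let $|\cdot|$ denote the sum of components. By (\ref{lower}), every limit point of $\alpha_t/|\alpha_t|$ is the image of a limit point under the map $\alpha\mapsto\alpha J(x_\infty)/|\alpha J(x_\infty)|$. Since $J(x_\infty)$ is positive, the iterates of this map converge to $a$ uniformly on the simplex. Hence $\alpha_t/|\alpha_t|\to a$ and
\begin{equation*}
\alpha_{j,t+1}/\alpha_{jt}\to\rho(x_\infty)\quad\text{for every }j.
\end{equation*}
As the weights are nondecreasing, $\rho(x_\infty)\geq1$.

If $\rho(x_\infty)>1$, then $\lambda_t\gg0$ at some date $t$. At any such date all ICCs bind, so
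\begin{equation*}
z_{it}^2=\delta W_{i,t+1}\geq\delta F_i(b_{i,t+1})\geq\delta F_i(b_{it})\quad\text{for all }i.
\end{equation*}
That is, $x_t\geq\Phi(x_t)$, and (\ref{comp}) gives $x_t\geq\hat{x}$. By (i), $x_s=\hat{x}$ for all $s\geq t$.

If $\rho(x_\infty)=1$, then $aJ(x_\infty)=a$. By the computation leading from (\ref{foc}) to (\ref{solved}), with $\lambda=0$, this says that the gradient of $a\cdot u$ vanishes at $x_\infty$. The function $a\cdot u$ is concave in $Y$ and does not fall when overcharges are replaced by their absolute values. Hence $x_\infty$ is fully collusive.\smallskip

\textit{Step 5: Which case applies.} For a sustainable vector $x$ with $z\gg0$,
\begin{equation*}
\frac{z_i^2}{(m_i+b_i)^2}\leq\delta\left(1-\frac{m_i^2-e_i}{(m_i+b_i)^2}\right)\leq\delta\left(1-\frac{m_i^2-e_i}{(m_i+\hat{b}_i)^2}\right)=\frac{\hat{z}_i^2}{(m_i+\hat{b}_i)^2}.
\end{equation*}
Since $J(x)$ is similar to the matrix with entries $(m_i+b_i)G_{ij}/z_i$, this implies $\rho(x)\geq\rho(\hat{x})$. A fully collusive vector $x$ is nonnegative by (\ref{cs}). Its first-order conditions read $a_jz_j=\sum_ia_i(m_i+b_i)G_{ij}$ for some $a\gg0$, so that $z\gg0$ and $\rho(x)=1$.

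If $\rho(\hat{x})>1$, it follows that no fully collusive vector is sustainable and that every efficient agreement falls under the first case of Step 4. If $\rho(\hat{x})\leq1$, that case is impossible, because it requires both $x_\infty=\hat{x}$ and $\rho(x_\infty)>1$. Every efficient agreement then converges to a sustainable fully collusive vector.

It remains to show that a single $T$ serves for all agreements when $\rho(\hat{x})>1$. Consider all pairs consisting of a relaxed path with $z_t\geq0$ and weights with the properties claimed in Step 2. These pairs form a compact set in the product topology, and Steps 3 and 4 used nothing else about them. The relatively open subsets $\{\lambda_t\gg0\}$, $t\geq0$, therefore cover this set. A finite subcover gives $T$.
\end{proof}

The weights $\alpha_t$ record how much the cartel cares about each member, and a member's weight rises only when its ICC binds. A firm whose constraint stayed slack while the other weights kept growing would eventually count for nothing. It would then be asked to raise its price further. In terms of the contract, a concession by this firm from a distant date onward costs it little today, but relaxes its rivals' constraints in every period until then. An efficient cartel exploits such trades until it either approaches full collusion or has no slack left.

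In the covered market, $u_i(s\one)=m_is$ is unbounded in $s$, so no fully collusive vector exists and case (ii) always applies. This allows a direct comparison with the fixed market share rule. Let
\begin{equation*}
\Delta_i=\frac{4\delta m_i}{1-\delta}.
\end{equation*}
The critical discount factors of Bos and Marini (2019) say that, under grim-trigger strategies, firm $i$ accepts a common overcharge of at most $\Delta_i$.

\begin{corollary}
Consider the covered market with linear demand and grim-trigger strategies. If all competitive margins are equal, then $\hat{x}=\Delta_1\one$. Otherwise:
\begin{itemize}
\item[(i)] $\min_j\Delta_j<\hat{x}_i<\max_j\Delta_j$ for every firm $i$.
\item[(ii)] At $\hat{x}$, a firm with the lowest margin has a strictly larger market share than under competition, and a firm with the highest margin has a strictly smaller one.
\item[(iii)] A sustainable agreement that maintains pre-collusive market shares never has an overcharge above $\min_j\Delta_j$ and is not efficient.
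\end{itemize}
\end{corollary}

\begin{proof}
Here $2B$ is stochastic, so for $s>0$ the difference $\Phi_i(s\one)-s$ has the sign of $\Delta_i-s$. The weak inequalities in (i), and the case of equal margins, follow from (\ref{comp}). If $\hat{x}_i=s=\min_j\Delta_j$, then $s=\Phi_i(\hat{x})\geq\Phi_i(s\one)\geq s$. This forces $\Delta_i=s$, and $\hat{x}_j=s$ for the neighbors $j$ of $i$. By irreducibility, all margins are then equal. The upper bound is treated in the same way.

For (ii), note that $q_i-q_i^{\ast}=k_i(b_i-z_i)$. At $\hat{x}$, this has the sign of $2\hat{b}_i-\Delta_i$. As $2\hat{b}_i$ is an average of components of $\hat{x}$, the claim follows from (i).

For (iii), fixed shares require $x_t=2Bx_t$, that is, $x_t=s_t\one$. If $S$ is the supremum of $|s_t|$ over dates and states, then the ICCs imply $S^2/4\leq\delta m_iS/(1-\delta)$, so $S\leq\Delta_i$ for all $i$. By (i), the agreement never reaches $\hat{x}$.
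\end{proof}

The lowest margin thus limits a cartel only if the cartel refuses to reallocate sales. The next result shows when even the transition leaves nothing to bargain over.

\begin{corollary}
Under the assumptions of Proposition 1, charging $\hat{x}$ from the start is the only efficient agreement, and hence the best one for every firm, if and only if
\begin{equation}\label{unanimous}
\hat{z}_j\leq G_{jj}(m_j+\hat{b}_j)\quad\text{for all }j\in N.
\end{equation}
This holds whenever $\delta\leq\min_jG_{jj}^2$.
\end{corollary}

\begin{proof}
For $z\geq0$, we can write payoffs as functions of the gains $g_j=z_j^2$:
\begin{equation}\label{ug}
u_i=\Big(m_i+\sum_jG_{ij}\sqrt{g_j}\Big)^2-m_i^2-g_i .
\end{equation}
These functions are concave in $g$ and have Jacobian $J-I$. Under (\ref{unanimous}), the Jacobian at $\hat{g}$ is nonnegative with positive off-diagonal entries. Hence $\hat{g}$ Pareto dominates every other $g\leq\hat{g}$, and sufficiency follows from Proposition 1(i). If (\ref{unanimous}) fails for $j$, then lowering $g_j$ slightly in period $0$ preserves all ICCs and benefits firm $j$. The last claim follows from $\hat{z}_j\leq\sqrt{\delta}(m_j+\hat{b}_j)$.
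\end{proof}

As an illustration, take a covered duopoly with $v=(1,2)$, $c_1=c_2=10$, types in $[118,371]$, $\delta=1/9$ and grim-trigger strategies. Competitive margins are $(45,208)$. The best fixed-share cartel raises both prices by $22.5$ and profits by $(1012.5,\,4680)$. Since $G_{jj}=1/3$, the efficient agreement is unique. It raises prices by $\hat{x}=(50,60)$ and profits by $(3200,\,9800)$. The high-quality firm more than doubles its gain by giving up $10$ of its $208$ units of sales.

We close this section with a remark on the linear specification. In the Mussa--Rosen model, (\ref{demand}) is exact as long as neither the agreement nor a best deviation leaves a firm without sales or changes whether the market is covered. For patient firms this can fail, as it can for the fixed-share contract, and Proposition 1 is then a statement about the linear game only. Appendix 3 states what carries over to exact demand. Appendix 2 shows that, for a constant agreement short of full collusion, the inefficiency of having a single binding constraint does not depend on linearity.

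\section{Conclusion}

Asymmetric firms can sustain many collusive contracts, and which of them is most tempted to cheat depends on the contract selected. In this paper, we let the firms choose among all contracts without side payments. With linear demand, efficiency alone gives a sharp prediction. Prices never fall, and a cartel that cannot sustain full collusion reaches the solution of (\ref{xhat}) in finite time, whatever the bargaining power of its members. From then on, every firm is just indifferent between complying and cheating. In a covered market with grim-trigger strategies, the long-run market shares coincide with the competitive ones only if all competitive margins are equal.

\section{Appendix 1: Optimal Punishments}

In this appendix, $\pi_i^p$ is firm $i$'s worst equilibrium payoff in the linear game. Square roots of vectors are taken componentwise. Let $W^i$ be the value $W_0$ of an efficient agreement that maximizes $\sum_jG_{ij}\sqrt{W_{j0}}$, which exists by Step 1. Define $x^i=-(I-B)^{-1}\sqrt{\delta W^i}$.

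\begin{proposition}
If $p^{\ast}+x^i\geq0$ and $m_i+(Bx^i)_i\geq0$, then a worst equilibrium for firm $i$ consists of one period at $x^i$, followed by the efficient agreement with value $W^i$.
\end{proposition}

\begin{proof}
Take a worst equilibrium for $i$ and condition on the initial public signal. Let $x$ be its first vector and $W$ its expected continuation value. A firm with $z_j<0$ can raise its price to its best reply, so the ICCs imply
\begin{equation}\label{war}
b=Gz\geq-G\sqrt{\delta W}.
\end{equation}
Hence $b_i\geq(Bx^i)_i\geq-m_i$. Firm $i$'s ICC reads $\pi_i^p\geq(1-\delta)\pi_i^d+\delta\pi_i^p$, where $\pi_i^d$ is its best current profit. Thus
\begin{equation*}
\pi_i^p\geq\pi_i^d\geq k_i\big(m_i+(Bx^i)_i\big)^2.
\end{equation*}
The proposed path is sustainable, and all its ICCs bind in period $0$. It therefore gives firm $i$ the average profit $(1-\delta)k_i(m_i+(Bx^i)_i)^2+\delta\pi_i^p\leq\pi_i^p$.
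\end{proof}

For impatient firms, this leads to an explicit asymmetric version of the stick-and-carrot strategies of Abreu (1986). Let $\chi\gg0$ solve
\begin{equation*}
\chi_i=\beta_i+2\sqrt{m_i\beta_i},\qquad\beta=B\chi.
\end{equation*}
Existence and uniqueness follow as in Lemma 1. Note that $\chi$ does not depend on $\delta$.

\begin{proposition}
Suppose $\delta$ is small enough that $\delta\chi\leq p^{\ast}$, $\delta\beta\leq m$ and $\delta(\chi_j-\beta_j)\leq G_{jj}(m_j+\delta\beta_j)$ for all $j$. Then the best equilibrium for every firm has prices $p^{\ast}+\delta\chi$ in all periods. A worst equilibrium for every firm has prices $p^{\ast}-\delta\chi$ for one period and $p^{\ast}+\delta\chi$ thereafter.
\end{proposition}

\begin{proof}
Let a superscript $\circ$ denote values at $x^\circ=\delta\chi$, and put $e_i^\circ=2m_ib_i^\circ-(b_i^\circ)^2\in(0,m_i^2]$. With punishments $e^\circ$, the vector $x^\circ$ solves (\ref{xhat}) and has value $W_i^\circ=4m_ib_i^\circ$. The path that starts at $-x^\circ$ and continues at $x^\circ$ satisfies all ICCs with equality, and has $W_{i0}=F_i(-b_i^\circ)=0$. It thus delivers the punishments $e^\circ$ and is enforced by restarting itself. Hence the optimal punishments satisfy $e\geq e^\circ$.

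Suppose that $s=\max_ie_i/e_i^\circ>1$. With punishments $e$, we have $\Phi(\sqrt{s}\,x^\circ)\leq\sqrt{s}\,x^\circ$. So $\hat{x}\leq\sqrt{s}\,x^\circ$ and $\hat{g}\leq sg^\circ$. By Proposition 1(i), $g_t\leq sg^\circ$ in every efficient agreement. The functions (\ref{ug}) are concave and vanish at $g=0$, and $J^\circ-I\geq0$ by assumption. Therefore
\begin{equation*}
u(x_t)\leq u^\circ+(s-1)(J^\circ-I)g^\circ\leq su^\circ.
\end{equation*}
It follows that $W\leq sW^\circ$ in every equilibrium. By (\ref{war}), a worst equilibrium for $i$ starts with $b_i\geq-\sqrt{s}\,b_i^\circ$. Using $\pi_i^p\geq\pi_i^d$ once more,
\begin{equation*}
e_i\leq m_i^2-\big((m_i-\sqrt{s}\,b_i^\circ)^+\big)^2\leq\sqrt{s}\,e_i^\circ\quad\text{for all }i,
\end{equation*}
where the last step uses the concavity of $r\mapsto m_i^2-((m_i-r)^+)^2$. Hence $s\leq\sqrt{s}$, a contradiction. We conclude that $e=e^\circ$, and Corollary 2 completes the proof.
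\end{proof}

\section{Appendix 2: Nonlinear Demand}

We now allow arbitrary profit functions and fix punishment payoffs $\pi_i^p\geq0$. A constant price vector $p$ is sustainable if
\begin{equation*}
\Omega_i\equiv\pi_i-(1-\delta)\pi_i^d-\delta\pi_i^p\geq0\quad\text{for all }i,
\end{equation*}
where $\pi_i^d$ is firm $i$'s highest profit against $p_{-i}$. Let $C$ be the set of firms with $\Omega_i=0$. The next result applies the postponement argument of Thomas and Worrall (1994) and Ray (2002) to prices.

\begin{proposition}
Let $p$ be interior and sustainable, with each $\pi_i$ differentiable at $p$ and each $\pi_i^d$ Lipschitz near $p$. Suppose that some direction $h$ has $\nabla\pi_i\cdot h>0$ for all $i$. Then some sustainable agreement gives every firm strictly more than $p$ in each of the following cases.
\begin{itemize}
\item[(i)] $C=\{i\}$ and $\partial\pi_i/\partial p_i\neq0$.
\item[(ii)] For each $i\in C$, $\pi_i^d$ is differentiable at $p$ and
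\begin{equation*}
\partial\pi_i/\partial p_j\geq(1-\delta)\,\partial\pi_i^d/\partial p_j\geq0\quad\text{for all }j\neq i.
\end{equation*}
Moreover, each firm in $C$ is linked to a firm outside $C$ by a chain of pairs $(i,j)$ for which the first inequality is strict.
\end{itemize}
\end{proposition}

\begin{proof}
There is a direction $r$ along which both $\pi_i$ and $\Omega_i$ have a positive derivative for all $i\in C$. In case (i), move $p_i$ in the direction that raises $\pi_i$, which leaves $\pi_i^d$ unchanged. In case (ii), take $r_j=\eta^{d(j)}$, where $\eta>0$ is small and $d(j)$ is the length of a shortest chain from $j$ to $N\setminus C$.

Consider the path with prices $p+\varepsilon\kappa\delta^{T-t}h$ for $t<T$ and $p+\varepsilon r$ for $t\geq T$. For a firm $i\in C$ and a date $t<T$, discounted profit from $t$ onward rises by at least $\varepsilon\delta^{T-t}\nabla\pi_i\cdot r/(1-\delta)+o(\varepsilon)$. Its deviation profit rises by at most $L\varepsilon\kappa\delta^{T-t}$ for a constant $L$. Fix $\kappa>0$, independently of $T$, such that $L\kappa<\nabla\pi_i\cdot r/(1-\delta)$ for all $i\in C$. For any $T$, all ICCs then hold once $\varepsilon$ is small. The discounted profit of any firm $i$ changes by
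\begin{equation*}
\varepsilon\delta^T\left(T\kappa\,\nabla\pi_i\cdot h+\frac{\nabla\pi_i\cdot r}{1-\delta}\right)+o(\varepsilon),
\end{equation*}
which is positive if we first take $T$ large and then $\varepsilon$ small.
\end{proof}

Case (i) covers a fixed-share cartel with a single binding constraint in the Mussa--Rosen model, for any continuous positive density of types, any $\delta$ and unrestricted deviations. It suffices that $p=p^{\ast}+\Delta\one$, with $p^{\ast}$ an interior Nash equilibrium, $\Delta>0$ and $p_1<\underline{\theta}v_1$. Indeed, $h=\one$ then raises all profits, and $\partial\pi_i/\partial p_i=\Delta\,\partial q_i/\partial p_i<0$.

The conditions in (ii) hold for logit demand, $q_i=e^{v_i-p_i}/(1+\sum_je^{v_j-p_j})$, whenever $C\neq N$ and the best deviation of each firm in $C$ is a price cut. For $i\in C$, we then have $\partial\pi_i/\partial p_j=q_j\pi_i$ and $\partial\pi_i^d/\partial p_j=q_j^d\pi_i^d$, where $q_j^d<q_j$ is $j$'s share after the cut. Moreover, $\pi_i\geq(1-\delta)\pi_i^d>0$.

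\section{Appendix 3: Comparison with Exact Demand}

Under \textit{exact demand}, each consumer in the uniform Mussa--Rosen model picks the best of all products and the outside option. Suppose that $p_1^{\ast}<\underline{\theta}v_1$ in the covered case and $p_1^{\ast}>\underline{\theta}v_1$ in the uncovered case. Let $O$ be the open set of positive price vectors that satisfy the same inequality and have $\theta_0<\theta_1<\cdots<\theta_n$. On $O$, exact demand equals (\ref{demand}). Call $p$ \textit{regular} if $p\in O$ and $(p_i^{\ast}+b_i,p_{-i})\in O$ for every $i$.

\begin{proposition}
Consider this model under (A2).
\begin{itemize}
\item[(i)] Fix $\delta$ and $e$, and suppose that all price vectors with $0\leq z\leq\hat{z}$ are regular. Among the agreements that are sustainable under exact demand and use only regular prices, the undominated ones are exactly the efficient agreements of Proposition 1.
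\item[(ii)] There is a $\delta_0>0$ such that, for $\delta<\delta_0$, the repeated games with exact and with linear demand have the same pure-strategy subgame perfect equilibria.
\end{itemize}
\end{proposition}

\begin{proof}
Where it is positive, a firm's exact demand is a minimum of affine upper boundaries less a maximum of affine lower boundaries. It is thus concave and nonincreasing in the own price, and profit is concave there at prices above cost. At a regular vector, the linear best reply has a positive margin and is a local maximum of exact profit, hence a global one. Profits and best deviation profits therefore agree in the two games at regular vectors. Part (i) now follows from the first assertion of Proposition 1 and its part (i).

For (ii), we first check that $p^{\ast}$ is the only static Nash equilibrium under exact demand. Suppose the smallest overcharge $x_j$ in such an equilibrium is negative. Firm $j$ then sells at least $q_j^{\ast}=k_jm_j$, and a small price increase lowers its sales at a rate of at most $k_j$. As its margin is below $m_j$, the increase is profitable. So $x\geq0$. Every firm can then secure $\pi_i^{\ast}>0$, and all firms are active. If the largest overcharge $x_j$ is positive, then firm $j$ sells at most $k_jm_j$, and a small price cut raises its sales at a rate of at least $k_j$. This cut is profitable, so $x=0$.

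In both games, the largest one-period gain from deviating is thus continuous on $[0,\overline{p}]^n$ and vanishes only at $p^{\ast}$. In equilibrium, it is bounded by a constant times $\delta/(1-\delta)$. For small $\delta$, all prices prescribed by an equilibrium of either game are therefore close to $p^{\ast}$, and hence regular. The one-shot deviation conditions of the two games then coincide.
\end{proof}

For example, take a covered duopoly with equal margins, grim-trigger strategies and $\underline{\theta}v_1>p_1^{\ast}+\hat{x}_1$. The condition in (i) holds for $\delta<1/3$, whereas (\ref{unanimous}) fails for $\delta>1/5$. Between these values, some efficient agreements have a phase of rising prices, and linear demand is exact along their paths and at all best deviations from them. We have not characterized the efficient agreements under exact demand when a best deviation drives a rival out of the market.

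\begin{thebibliography}{99}
\bibitem{A86} Abreu, Dilip (1986), ``Extremal Equilibria of Oligopolistic Supergames,'' \textit{Journal of Economic Theory}, 39(1), 191-225.

\bibitem{A88} Abreu, Dilip (1988), ``On the Theory of Infinitely Repeated Games with Discounting,'' \textit{Econometrica}, 56(2), 383-396.

\bibitem{BM} Bos, Iwan and Marco A. Marini (2019), ``Cartel Stability under Quality Differentiation,'' \textit{Economics Letters}, 174, 70-73. arXiv:1812.10293.

\bibitem{BMS} Bos, Iwan, Marco A. Marini and Riccardo D. Saulle (2020), ``Cartel Formation with Quality Differentiation,'' \textit{Mathematical Social Sciences}, 106, 36-50.

\bibitem{EG} Elliott, Matthew and Benjamin Golub (2019), ``A Network Approach to Public Goods,'' \textit{Journal of Political Economy}, 127(2), 730-776.

\bibitem{GK} Goldl\"{u}cke, Susanne and Sebastian Kranz (2012), ``Infinitely Repeated Games with Public Monitoring and Monetary Transfers,'' \textit{Journal of Economic Theory}, 147(3), 1191-1221.

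\bibitem{H94} H\"{a}ckner, Jonas (1994), ``Collusive Pricing in Markets for Vertically Differentiated Products,'' \textit{International Journal of Industrial Organization}, 12(2), 155-177.

\bibitem{H96} H\"{a}ckner, Jonas (1996), ``Optimal Symmetric Punishments in a Bertrand Differentiated Products Duopoly,'' \textit{International Journal of Industrial Organization}, 14(5), 611-630.

\bibitem{L} Luenberger, David G. (1969), \textit{Optimization by Vector Space Methods}. Wiley, New York.

\bibitem{MM} Marcet, Albert and Ramon Marimon (2019), ``Recursive Contracts,'' \textit{Econometrica}, 87(5), 1589-1631.

\bibitem{MT} Mikl\'{o}s-Thal, Jeanine (2011), ``Optimal Collusion under Cost Asymmetry,'' \textit{Economic Theory}, 46(1), 99-125.

\bibitem{MSW} Miller, Nathan H., Gloria Sheu and Matthew C. Weinberg (2021), ``Oligopolistic Price Leadership and Mergers: The United States Beer Industry,'' \textit{American Economic Review}, 111(10), 3123-3159.

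\bibitem{MR} Mussa, Michael and Sherwin Rosen (1978), ``Monopoly and Product Quality,'' \textit{Journal of Economic Theory}, 18(2), 301-317.

\bibitem{O} Ortner, Juan (2026), ``Leader-Driven Collusion,'' working paper, Boston University.

\bibitem{R} Ray, Debraj (2002), ``The Time Structure of Self-Enforcing Agreements,'' \textit{Econometrica}, 70(2), 547-582.

\bibitem{S} Symeonidis, George (1999), ``Cartel Stability in Advertising-Intensive and R\&D-Intensive Industries,'' \textit{Economics Letters}, 62, 121-129.

\bibitem{TW94} Thomas, Jonathan and Tim Worrall (1994), ``Foreign Direct Investment and the Risk of Expropriation,'' \textit{Review of Economic Studies}, 61(1), 81-108.

\bibitem{TW18} Thomas, Jonathan and Tim Worrall (2018), ``Dynamic Relational Contracts under Complete Information,'' \textit{Journal of Economic Theory}, 175, 624-651.

\bibitem{W} Wolitzky, Alexander (2013), ``Cooperation with Network Monitoring,'' \textit{Review of Economic Studies}, 80(1), 395-427.
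\end{thebibliography}
\end{document}
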